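# A Short Proof of a Constant Factor Approximation for Generalized Min-Sum Set Cover

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *generalized min-sum set cover* problem we must order a universe of elements so as to minimize the total cover time of a collection of sets, where a set $S$ is covered once $K(S)$ of its elements have appeared. Bansal, Gupta and Krishnaswamy (SODA 2010) gave a randomized 485-approximation algorithm, and later work has lowered the factor to 4.

We give a short, self-contained proof of their theorem, with a factor of 50. For each power of two we solve a separate linear program of polynomial size, sample a subset from its solution as it stands, and concatenate the samples. The objective of the program bounds the expected number of sets that the sample misses, so each sample can be analyzed by itself.

## 1 Introduction

An instance of *generalized min-sum set cover* (GenMSSC) consists of a universe $U$ of $n$ elements, a collection $\mathcal S$ of $m$ subsets of $U$, and a requirement $K(S)\in\{1,\dots,|S|\}$ for each $S\in\mathcal S$. We say that $O\subseteq U$ *covers* $S$ if $|O\cap S|\ge K(S)$, and that it *misses* $S$ otherwise. Given an ordering of $U$, the cover time $\mathrm{Cov}(S)$ is the length of the shortest prefix that covers $S$. We seek an ordering of minimum cost $\sum_S \mathrm{Cov}(S)$, and write $\mathrm{Opt}$ for this minimum.

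Bansal, Gupta and Krishnaswamy [BGK10] proved that the problem has a randomized 485-approximation algorithm. We give a new proof of their theorem, in the following form.

**Theorem 1.1.** *There is a randomized polynomial-time algorithm that, on every instance of GenMSSC, outputs an ordering of expected cost at most $50\,\mathrm{Opt}$.*

Our approach is to let the linear program pay for the failures of the rounding. The program may cover a set many times over, and it pays about $2^{-y}$ for a set that it covers $y$ times. A geometric sum shows that these payments are small (Lemma 3.1). One use of Markov's inequality shows that they bound the failure probabilities up to a factor of two (Lemma 5.1). The theorem then follows by linearity of expectation and independence. The only outside result we use is that linear programs can be solved in polynomial time.

### 1.1 Related Work

The problem is due to Azar, Gamzu and Yin [AGY09], who gave a logarithmic approximation. After [BGK10], the factor was reduced to 28 by Skutella and Williamson [SW11], to 12.4 by Im, Sviridenko and van der Zwaan [ISZ14], to 4.642 by Bansal, Batra, Farhadi and Tetali [BBFT21], to 4.509 by Bhangale and Zhang [BZ26], and to 4 by Sheng, Xu and Zhang [SXZ26]. A smaller constant would imply P = NP, even when all requirements are one [FLT04]. Our contribution is a simpler argument, and we do not improve the best factor.

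All these constant factor algorithms round a fractional schedule of the whole time horizon. The shortest earlier proofs we know are those of [BGK10] and [SW11], and they share a plan:

1. Solve a time-indexed LP, and find for each set a threshold time at which the LP has covered a fixed fraction of it.
2. Amplify the fractional solution.
3. Apply a Chernoff bound to the requirement left after the certain elements are removed, and show that the failure probability decays over the successive scales past the threshold.
4. Control the number of elements output. This takes a truncation and a second concentration bound in [BGK10], and a load estimate and conditioning in [SW11].

Our proof has no fractional schedule, no threshold times, no amplification step, and no accumulation of probability across scales. The expected size of each sample is bounded directly by a constraint of the program. We retain a constraint of knapsack-cover type and one exponential moment calculation.

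**Ideas from earlier work.** Independent sampling in doubling stages is from [BGK10], and doubling for latency objectives goes back to [BCC+94]. Our constraint (3.2) is a compact form of the knapsack-cover inequalities of [CFLP00], which [BGK10] brought to this problem; the same form appears in [SXZ26, Eq. (2.3)]. The stacking of prefixes in Lemma 3.1 is essentially the transformation that [SW11] and, in harmonic form, [BBFT21] apply to their fractional solutions. We apply it only to the integral optimum, and only in the analysis. Lemma 5.1 uses Chernoff's method, and sharper bounds of its kind are proved at greater length in [BBFT21]. Optimizing a function that anticipates the rounding is in the spirit of pessimistic estimators [Rag88] and convex rounding [DRY11].

## 2 Max-Coverage and GenMSSC

This section is motivation and is not used in the proofs.

A natural plan is to choose, for each $i$, about $2^i$ elements that cover as many sets as possible, and to output these blocks in turn. As [BGK10] point out, this max-coverage problem contains Densest $k$-Subgraph. But the plan needs less than a good approximation to max-coverage. Block sizes grow by a factor of 2 per stage. It is therefore enough that a set which the optimum covers by time $2^c$ contributes $O(4^{-(i-c)})$ to the expected number of sets missed by block $i>c$.

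The usual relaxation does not deliver this in one round of sampling, because it gives no credit for coverage beyond 1. If $K(S)=1$, it is content to spread one unit of mass evenly over $r\ge2$ elements of $S$. Sampling then misses $S$ with probability $(1-1/r)^r\ge 1/4$, however large $i$ is. We therefore remove the upper bounds on the variables and reward all further coverage. The program can afford this, since the prefixes of lengths $1,2,4,\dots,2^{i-1}$ of the optimum have total size less than $2^i$, and together they cover our set $i-c$ times.

## 3 An LP for Each Budget

Let $\varphi:[0,\infty)\to\mathbb R$ agree with $2^{-y}$ at the integers and be linear between consecutive integers. Since $2^{-y}$ is convex, $\varphi$ is convex and $\varphi(y)\ge 2^{-y}$.

Let $L=\lceil\log_2 n\rceil$. For each $0\le i<L$, consider the following program in nonnegative variables $x_e$ for $e\in U$ and $y_S$ for $S\in\mathcal S$.

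$$
\begin{aligned}
(\mathrm{LP}_i)\qquad &\text{minimize} && \sum_{S\in\mathcal S}\varphi(y_S)\\
(3.1)\qquad &\text{subject to} && \sum_{e\in U}x_e\le 2^{i+1}\\
(3.2)\qquad & && \sum_{e\in S}\min(x_e,y_S)\ge K(S)\,y_S\qquad\forall S\in\mathcal S
\end{aligned}
$$

Think of $x_e$ as the number of copies of $e$ bought, and of $y_S$ as the number of times $S$ is covered. The minimum in (3.2) says that an element can serve at most once in each of these covers. Let $\mathrm{LPOpt}_i$ be the optimal value.

**Lemma 3.1.** $\displaystyle\sum_{i=0}^{L-1}2^i\,\mathrm{LPOpt}_i\le 6\,\mathrm{Opt}$.

*Proof.* Fix an optimal ordering, with cover times $\mathrm{Cov}^*(S)$, and let $A_j$ consist of its first $2^j$ elements. Put $c_S=\lceil\log_2\mathrm{Cov}^*(S)\rceil$, so that $A_j$ covers $S$ exactly when $j\ge c_S$. For a given $i$, buy two copies of each of $A_0,\dots,A_{i-1}$. That is, set

$$
x_e=2\,\#\{0\le j<i: e\in A_j\},\qquad
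y_S=2\,\#\{0\le j<i: A_j\text{ covers }S\}=2\max(i-c_S,0).
$$

Constraint (3.1) holds because $\sum_e x_e=2\sum_{j<i}2^j<2^{i+1}$. The first $K(S)$ elements of $S$ in the optimal ordering lie in every prefix that covers $S$. Each of them therefore has $x_e\ge y_S$, which gives (3.2).

Each $y_S$ is an integer, so $\mathrm{LPOpt}_i\le\sum_S4^{-\max(i-c_S,0)}$. Hence the contribution of $S$ to the sum in the lemma is at most

$$
\sum_{i=0}^{c_S}2^i+\sum_{i>c_S}2^i\,4^{-(i-c_S)}\ \le\ 2\cdot2^{c_S}+2^{c_S}\ \le\ 6\,\mathrm{Cov}^*(S).\qquad\blacksquare
$$

### 3.1 Solving the LP

Replace each term $\min(x_e,y_S)$ by a new variable constrained to be at most $x_e$ and at most $y_S$. The constraints force $y_S\le 2^{i+1}\le 2n$, and on $[0,2n]$ the function $\varphi$ is the maximum of $2n$ affine functions with $O(n)$-bit coefficients. Replace each $\varphi(y_S)$ by a new variable constrained to be at least all of these. The result is an equivalent linear program with $O(mn)$ variables and constraints, which can be solved exactly in polynomial time.

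## 4 The Rounding Algorithm

**Algorithm 1**

1. For each $i=0,\dots,L-1$, compute an optimal solution $(x,y)$ of $(\mathrm{LP}_i)$, and put each $e\in U$ into $O_i$ with probability $\min(1,x_e)$. All choices, over all $e$ and $i$, are independent.
2. Let $O_L=U$.
3. Output $O_0,O_1,\dots,O_L$ in turn, each in any order, skipping elements that have already appeared.

The algorithm runs in polynomial time and outputs an ordering of $U$. By (3.1), and since $|O_L|=n\le2^L$, we have

$$
\mathbb E\,|O_i|\le2^{i+1}\qquad\text{for all }0\le i\le L.\tag{4.1}
$$

## 5 The Analysis

**Lemma 5.1.** *Let $0\le i<L$, and let $(x,y)$ be the solution from which $O_i$ is sampled. For every $S\in\mathcal S$,*

$$\Pr[O_i\text{ misses }S]\le 2^{1-y_S}.$$

*Proof.* We may assume that $y_S>1$, as the bound is trivial otherwise. Put $\lambda=y_S-1>0$, and let $X_e$ be the indicator of $e\in O_i$. We claim that every element satisfies

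$$
\mathbb E[\exp(-\lambda X_e)]\le\exp\Big(-\lambda\,\frac{\min(x_e,y_S)}{y_S}\Big).\tag{5.1}
$$

If $x_e\ge1$, then $X_e=1$, and (5.1) holds because the fraction is at most 1. If $x_e<1$, then $\min(x_e,y_S)=x_e$. Using $\exp(-\lambda)\le 1/(1+\lambda)=1-\lambda/y_S$, we get

$$
\mathbb E[\exp(-\lambda X_e)]=1-x_e\big(1-\exp(-\lambda)\big)\le1-\frac{\lambda x_e}{y_S}\le\exp\Big(-\frac{\lambda x_e}{y_S}\Big).
$$

This proves the claim.

Now let $X=\sum_{e\in S}X_e$. Multiplying (5.1) over $e\in S$ and applying (3.2) gives $\mathbb E[\exp(-\lambda X)]\le\exp(-\lambda K(S))$. By Markov's inequality,

$$
\Pr[X\le K(S)-1]\le\exp\big(\lambda(K(S)-1)\big)\,\mathbb E[\exp(-\lambda X)]\le\exp(-\lambda)\le2^{1-y_S}.\qquad\blacksquare
$$

*Proof of Theorem 1.1.* Let $N_i$ be the number of sets missed by $O_i$. By Lemma 5.1 and $2^{-y}\le\varphi(y)$, we have $\mathbb E[N_i]\le2\,\mathrm{LPOpt}_i$ for $0\le i<L$.

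If $O_k$ is the first block that covers $S$ by itself, then $\mathrm{Cov}(S)\le|O_0|+\dots+|O_k|$, and each of $O_0,\dots,O_{k-1}$ misses $S$. So $S$ pays for $O_0$, and it pays for $O_{i+1}$ only if $O_i$ misses it. Summing over the sets,

$$
\sum_S\mathrm{Cov}(S)\le m\,|O_0|+\sum_{i=0}^{L-1}N_i\,|O_{i+1}|.
$$

The variable $N_i$ depends only on $O_i$, so it is independent of $|O_{i+1}|$. Using (4.1), then Lemma 3.1 and $m\le\mathrm{Opt}$, we conclude that

$$
\mathbb E\Big[\sum_S\mathrm{Cov}(S)\Big]\le2m+\sum_{i=0}^{L-1}2\,\mathrm{LPOpt}_i\cdot2^{i+2}\le2m+48\,\mathrm{Opt}\le50\,\mathrm{Opt}.\qquad\blacksquare
$$

## 6 Closing Remarks

If the sets have nonnegative rational weights $w_S$, the same proof gives the same factor for $\sum_S w_S\mathrm{Cov}(S)$. One weights every sum over sets, including the objective of $(\mathrm{LP}_i)$ and the counts $m$ and $N_i$.

We compare the total cost directly with the integral optimum. Unlike [BGK10], we do not bound the integrality gap of the time-indexed LP or the expected cover time of an individual set. We chose the constants to keep the arithmetic in powers of two, and leave open how small a factor can be obtained by treating the budgets separately.
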